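# A SHORT PROOF OF LAST-ITERATE CONVERGENCE FOR REWARD-TRANSFORMED MCCFR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reward-transformed Monte Carlo counterfactual regret minimization (RT-MCCFR$^+$) runs regret matching plus (RM$^+$) on sampled payoffs that are regularized toward an anchor. Anonymous (2026) proved that, in a $2\times2$ push regime, its last iterate approaches the regularized fixed point at rate $T^{-1/2}$ in mean squared distance. That proof takes ten lemmas. We give a self-contained proof with two. Its potential is the gap in the Cauchy–Schwarz inequality between a player's regret vector and the equilibrium strategy. For this potential, clipping costs one inequality and the zero-sum coupling cancels whatever the two step sizes are. No Taylor expansion, projection lemma, stopping time or burn-in is needed. Under the same hypotheses, the bound holds from the first round, with a constant more than 18 times smaller.

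## 1 INTRODUCTION

Counterfactual regret minimization (Zinkevich et al., 2007) and its Monte Carlo form (Lanctot et al., 2009) solve zero-sum games by averaging the strategies of local regret minimizers such as RM$^+$ (Tammelin, 2014). A player who acts with the current strategy needs a guarantee for the last iterate instead. Anonymous (2026), called *the source* below, gives one for RT-MCCFR$^+$ at a single information set with a fixed anchor (Theorem 4.1 there).

The source's proof follows the normalized strategies. Normalization makes the update nonlinear and gives the two players different random step sizes, and most of the proof goes into correcting these two effects.

We measure progress before normalizing. For a regret vector $\theta$ and an equilibrium strategy $y$, set

$$\Psi(\theta)=\|y\|\,\|\theta\|-\langle y,\theta\rangle. \tag{1}$$

This gap vanishes exactly when $\theta$ points along $y$. Its first term changes slowly, because the RM$^+$ increment is orthogonal to $\theta$. Its second term is linear and collects the regret against $y$, with no step size attached.

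This paper contributes:

1. A proof of the source's theorem from two elementary lemmas and an induction (§A). It covers alternating updates, clipping and the uniform fallback, and it uses no result of the source.
2. A sharper statement from the same argument, valid for every $T\ge1$ and with a smaller explicit constant (Theorem 4.1, §5).

## 2 RELATED WORK

**Regret matching.** The orthogonality of the increment to the regret vector underlies the classical regret bound (Hart & Mas-Colell, 2000). The Euclidean regret norm of RM$^+$ never decreases (Zhang et al., 2025, Lemma 3.1), and it grows with the positive instantaneous regret (Anagnostides et al., 2025, Lemma 3.8). A large norm makes the strategy move slowly (Farina et al., 2023; Li & Huang, 2026, Lemma 3). We use these known facts and rederive each where it is needed.

**Last-iterate convergence.** Under exact feedback, Meng et al. (2025) prove convergence of reward-transformed CFR$^+$ from strong monotonicity and the distance $\frac12\|\theta-y\|^2$. Our potential is a version of that distance with the scale optimized out, since $\Psi(\theta)=\inf_{\lambda>0}\|\theta-\lambda y\|^2/(2\lambda)$. Its shape, a convex function of the scores minus their pairing with the equilibrium, is that of the Fenchel coupling (Mertikopoulos & Sandholm, 2016; Mertikopoulos & Zhou, 2019). Nguyen et al. (2026) treat alternating predictive variants of RM$^+$, also under exact feedback.

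**Sampling.** The source contains the only earlier proof of the theorem that we know. Two of its ideas survive here. One is to weight each player's squared error by that player's regret norm, which (1) does automatically. The other is to obtain norm growth from the variance in the middle of the simplex and from the anchor near its ends. The case split in Lemma A.1 and the constant $c_Y$ are the source's. Our additions are the use of (1) for this process and the inequality (8), which replaces the stopping argument.

## 3 PRELIMINARIES

**Game and strategies.** Player 1 maximizes and player 2 minimizes a payoff matrix $A\in[-U,U]^{2\times2}$. Fix $\mu>0$, $\gamma\in[0,1)$, a threshold $\mathrm{EPS}>0$ and anchor strategies $r_1,r_2$. Unmarked norms are Euclidean, and $v^\pm=\max(\pm v,0)$ coordinatewise.

Player $i$ holds a regret vector $\theta_i^t\in\mathbb R_+^2$, with $\theta_i^0=0$. The *base strategy* is $q_i^t=\theta_i^t/\|\theta_i^t\|_1$. The exception is a *fallback* state, $\|\theta_i^t\|_1\le\mathrm{EPS}$, where $q_i^t=(\frac12,\frac12)$. The *executed strategy* is $\hat x_i^t=(1-\gamma)q_i^t+\frac\gamma2\mathbf 1$.

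**Sampled updates.** In round $t=0,1,\dots$, player 1 updates and then player 2 does. Let $\mathcal H_t^{(i)}$ be the history just before player $i$'s update. The player observes a vector $\hat u_i^t$ with entries bounded in absolute value by $U+\tau_d$, where $\tau_d$ bounds the added zero-mean noise, or dither. Its conditional mean is $A\hat x_2^t$ for player 1 and $-A^\top\hat x_1^{t+1}$ for player 2. Both samplers covered by the source's theorem have these properties. The update is

$$\tilde u_i^t=\hat u_i^t-\mu(\hat x_i^t-r_i),\qquad \theta_i^{t+1}=\big[\theta_i^t+\tilde u_i^t-\langle q_i^t,\tilde u_i^t\rangle\mathbf 1\big]^+. \tag{2}$$

**Fixed point.** Let $D_i^t=\tilde u_{i,1}^t-\tilde u_{i,2}^t$ and $\kappa_A=A_{11}-A_{12}-A_{21}+A_{22}$. If $\hat x$ is the executed profile at the moment of the update, the conditional means of $D_1$ and $D_2$ are, respectively,

$$\begin{aligned}&A_{12}-A_{22}+\kappa_A\hat x_{2,1}-2\mu(\hat x_{1,1}-r_{1,1}),\\ &A_{22}-A_{21}-\kappa_A\hat x_{1,1}-2\mu(\hat x_{2,1}-r_{2,1}).\end{aligned} \tag{3}$$

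The regularized fixed point $\hat x^\star$ is their common zero. It exists and is unique because the linear system has determinant $4\mu^2+\kappa_A^2>0$. Define its base coordinates $z_i^\star$ by $\hat x_{i,1}^\star=(1-\gamma)z_i^\star+\gamma/2$.

## 4 METHOD

**Convergence of the last iterate.** The hypotheses, listed in §A.1, supply a variance floor $\sigma_{\min}^2$ and an interior margin $\delta_0$. We keep the source's constants

$$\tilde\mu=(1-\gamma)\mu,\qquad G_D=2U+2\tau_d+2\mu,\qquad c_Y=\min\Big(\frac{\sigma_{\min}^2\delta_0^2}{4},\ \frac{\tilde\mu^2\delta_0^2}{16}\Big).$$

**Theorem 4.1 (Push-regime convergence without burn-in).** *Under (M), (A-var), (A-int), (A-push) and (A-$\varepsilon''$), every $T\ge1$ satisfies*

$$\mathbb E\|\hat x^T-\hat x^\star\|^2\le K\,T^{-1/2},\qquad K=\frac{86\,(1-\gamma)^2G_D^3}{\tilde\mu\,c_Y}. \tag{4}$$

**Outline.** Each regret norm has order $\sqrt t$ (Lemma A.1), and the gap (1) is comparable to that norm times the squared error (Lemma A.2). In one round, the anchor lowers the expected sum of the two gaps in proportion to the squared error, while all other terms add $O(t^{-1/2})$. The expected gaps therefore stay bounded, and dividing by the norm gives (4).

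## 5 COMPARISON

**Structure.** Table 1 shows what takes the place of each part of the source's argument.

Table 1: The two proofs. Numbers in the middle column refer to the source.

| Task | Source | This paper |
|---|---|---|
| Potential and drift | Weighted integral potential, step-size expansion, Hessian and Taylor bounds (Lemmas A.6, A.9, A.12, A.13) | Lagrange's identity and the one-line bound (11) |
| Clipping | Virtual iterate and projection lemma (Lemma A.4) | $[\theta+g]^+\ge\theta+g$ |
| Small regret norms | Azuma's inequality, union over time, stopping time and its removal (Lemma A.3, §A.4) | Markov's inequality at a single time |
| Solving the recursion | Product bound and a horizon-dependent burn-in (Lemma A.1, §A.4) | Induction from $t=1$ |

**Constants.** The source's constant, its equation (64), is at least $4\sqrt2(1-\gamma)^2C_ws_2/(m_ws_1^2)$. There $C_w\ge114G_D^2$, $s_2=\sqrt3G_D$, $m_w\le\sqrt2\tilde\mu$ and $s_1^2=c_Y/2$. It is therefore at least

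$$912\sqrt3\,\frac{(1-\gamma)^2G_D^3}{\tilde\mu c_Y}>18K.$$

The source's threshold $T_0$ exceeds $8192$, and ours is $1$. So Theorem 4.1 implies the source's theorem with its own constants.

## 6 CONCLUSION

The Cauchy–Schwarz gap reduces the push-regime theorem to a norm-growth estimate and a scalar induction. Like the original, the result concerns one information set with two actions and a fixed anchor. Full game trees and moving anchors are not treated here.

## A PROOF OF THEOREM 4.1

### A.1 Setting and assumptions

The labels are the source's. From its (A-var) we need only the second-moment bound.

- **(M)** The process is that of §3.
- **(A-var)** $\mathbb E[(D_i^t)^2\mid\mathcal H_t^{(i)}]\ge\sigma_{\min}^2>0$ for all $i$ and $t$.
- **(A-int)** $z_1^\star,z_2^\star\in[\delta_0,1-\delta_0]$, where $0<\delta_0<\frac12$.
- **(A-push)** $|\kappa_A|\le\mu\delta_0/2$.
- **(A-$\varepsilon''$)** $\mathrm{EPS}\le\min(G_D/4,\ \sigma_{\min}/8)$.

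### A.2 Notation

Divide the payoffs, the dither, the regrets, $\mu$, $\sigma_{\min}$ and EPS by $G_D$. The strategies, the hypotheses and $K$ do not change, so we may assume $G_D=1$. With $c=c_Y$ and $\tilde\kappa=(1-\gamma)\kappa_A$, we then have

$$|D_i^t|\le1,\qquad \tilde\mu\le\tfrac12,\qquad |\tilde\kappa|\le\tfrac12\tilde\mu\delta_0\le\tfrac18,\qquad \sqrt c\le\tfrac1{16},\qquad \mathrm{EPS}\le\tfrac14.$$

Write $q_i^t=(z_i^t,1-z_i^t)$, $y_i=(z_i^\star,1-z_i^\star)$ and $e_i^t=z_i^t-z_i^\star\in[-1,1]$. Since (3) vanishes at $\hat x^\star$,

$$\mathbb E[D_1^t\mid\mathcal H_t^{(1)}]=-2\tilde\mu e_1^t+\tilde\kappa e_2^t,\qquad \mathbb E[D_2^t\mid\mathcal H_t^{(2)}]=-2\tilde\mu e_2^t-\tilde\kappa e_1^{t+1}. \tag{5}$$

Put $N_{i,t}=\|\theta_i^t\|$, $S_{i,t}=\|\theta_i^t\|_1$ and $\Psi_{i,t}=\|y_i\|N_{i,t}-\langle y_i,\theta_i^t\rangle\in[0,N_{i,t}]$.

For a single update of one player we drop the indices, mark updated values with a prime, and write $\mathbb E_t$ for $\mathbb E[\,\cdot\mid\mathcal H_t^{(i)}]$. The update (2) becomes

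$$\theta'=[\theta+g]^+,\qquad g=D\,(1-z,\,-z), \tag{6}$$

and in particular

$$\|\theta'-\theta\|_1\le\|g\|_1=|D|\le1. \tag{7}$$

### A.3 Two lemmas

The first lemma lets us treat the regret norm as a multiple of $\sqrt t$ inside an expectation.

**Lemma A.1 (Norm growth).** *Every update satisfies $|N'^2-N^2|\le1$, so $N_{i,t}\le\sqrt t$. For every $t\ge1$ and every random variable $X\in[0,1]$,*

$$\mathbb EX\le\frac{1+2\,\mathbb E[N_{i,t}X]}{\sqrt{ct}}. \tag{8}$$

*Proof.* Let $\Delta=N'^2-N^2$. We first show that

$$|\Delta|\le1\qquad\text{and}\qquad\mathbb E_t\exp(-\Delta)\le\exp(-c/2). \tag{9}$$

Let $h=\|g^+\|^2\in[0,1]$. Since $\exp(-h)\le1-h/2$, we have $\mathbb E_t\exp(-h)\le\exp(-\mathbb E_th/2)$.

*Outside fallback,* $\theta=S(z,1-z)$ is orthogonal to $g$, so $\Delta=\|g\|^2-\|(\theta+g)^-\|^2$. As $\theta\ge0$, we have $(\theta+g)^-\le g^-$, and hence $h\le\Delta\le1$. It remains to check that $\mathbb E_th\ge c$.

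- If $\delta_0/2\le z\le1-\delta_0/2$, then $h\ge D^2\delta_0^2/4$, and (A-var) applies.
- If $z<\delta_0/2$, then $e<-\delta_0/2$ by (A-int), so (5) gives $\mathbb E_tD\ge\tilde\mu\delta_0-|\tilde\kappa|\ge\tilde\mu\delta_0/2$. Since $\sqrt h\ge(1-z)D$ and $1-z\ge\frac12$, we get $\mathbb E_th\ge(\mathbb E_t\sqrt h)^2\ge(\tilde\mu\delta_0/4)^2\ge c$. The case $z>1-\delta_0/2$ is symmetric, with $\sqrt h\ge-zD$.

*In fallback,* $h=D^2/4$ and $N\le\mathrm{EPS}$. From $g^+\le\theta'\le\theta+g^+$ we get $\sqrt h\le N'\le\frac34$. Thus $|\Delta|\le1$, and $\Delta\ge h-\sigma_{\min}^2/64$ by (A-$\varepsilon''$). By (A-var) and $c\le\sigma_{\min}^2/16$,

$$\mathbb E_t\exp(-\Delta)\le\exp\big(\sigma_{\min}^2/64-\sigma_{\min}^2/8\big)\le\exp(-c/2).$$

This proves (9). Iterating it gives $\mathbb E\exp(-N_{i,t}^2)\le\exp(-ct/2)$. By Markov's inequality and $x\le\exp(x/2)$,

$$\Pr\big(2N_{i,t}<\sqrt{ct}\big)\le\exp(-ct/4)\le1/\sqrt{ct}.$$

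Bound $X$ by $1$ on this event and by $2N_{i,t}X/\sqrt{ct}$ on its complement to obtain (8). □

**Lemma A.2 (Size of the gap).** *In every state,*

$$\Psi\le3Ne^2+\tfrac12\qquad\text{and}\qquad Ne^2\le2\Psi+\tfrac12. \tag{10}$$

*Proof.* In fallback, both $\Psi$ and $Ne^2$ lie in $[0,\frac14]$. Otherwise $\theta=Sq$, and Lagrange's identity $\|y\|^2\|q\|^2-\langle y,q\rangle^2=\big(z(1-z^\star)-(1-z)z^\star\big)^2=e^2$ gives

$$\Psi=\frac{S\,e^2}{\|y\|\|q\|+\langle y,q\rangle}.$$

The denominator lies in $[\frac12,2]$ and $N\le S\le\sqrt2N$. Hence $\frac12Ne^2\le\Psi\le3Ne^2$. □

### A.4 Proof of Theorem 4.1

For $t\ge1$, let $v_t=\mathbb E[\Psi_{1,t}+\Psi_{2,t}]$ and $d_t=\mathbb E[(e_1^t)^2+(e_2^t)^2]$.

**Step 1 (drift).** By (6), $\theta'\ge\theta+g$ and $\langle y,g\rangle=-eD$. Since $y\ge0$ and $\|y\|\le1$, every update satisfies

$$\Psi'-\Psi=\|y\|(N'-N)-\langle y,\theta'-\theta\rangle\le|N'-N|+eD. \tag{11}$$

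Sum over the players and take expectations using (5). The two coupling terms add up to $\tilde\kappa e_2^t(z_1^t-z_1^{t+1})$, so

$$v_{t+1}\le v_t-2\tilde\mu d_t+\sum_{i=1}^2\mathbb E|N_{i,t+1}-N_{i,t}|+\tfrac18\,\mathbb E|z_1^{t+1}-z_1^t|. \tag{12}$$

**Step 2 (error terms).** We have $|N'-N|\le1$ by (7), and $N|N'-N|\le|N'^2-N^2|\le1$. So (8) gives $\mathbb E|N'-N|\le3/\sqrt{ct}$.

In every state, $Sz$ is within $\mathrm{EPS}/2$ of the first coordinate of $\theta$. Hence, by (7),

$$N|z'-z|\le S|z'-z|\le|S'z'-Sz|+|S'-S|\le(1+\mathrm{EPS})+1\le3,$$

and (8) gives $\mathbb E|z'-z|\le7/\sqrt{ct}$. As $3+3+\frac78\le7$, inequality (12) yields

$$v_{t+1}\le v_t-2\tilde\mu d_t+\frac7{\sqrt{ct}}. \tag{13}$$

**Step 3 (induction).** The first bound in (10) and $N_{i,t}\le\sqrt t$ give $d_t\ge(v_t-1)/(3\sqrt t)$. Substituting in (13),

$$v_{t+1}-B\le\Big(1-\frac{2\tilde\mu}{3\sqrt t}\Big)(v_t-B),\qquad B=1+\frac{21}{2\tilde\mu\sqrt c}.$$

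The factor is nonnegative and $v_1\le2\le B$. Therefore $v_t\le B$ for all $t\ge1$.

**Step 4 (conversion).** Apply (8) to $X=(e_i^T)^2$, use the second bound in (10), and sum over the players:

$$d_T\le\frac{4(v_T+1)}{\sqrt{cT}}\le\frac{42+8\tilde\mu\sqrt c}{\tilde\mu c\sqrt T}\le\frac{43}{\tilde\mu c\sqrt T}.$$

Since $\mathbb E\|\hat x^T-\hat x^\star\|^2=2(1-\gamma)^2d_T$, this is (4). ■
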